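# Sharp complexity and convergence limits for the gradient-dependent structured trust region algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shahabuddin's gradient-dependent algorithm minimizes a partially separable function using one trust region radius per element. After each accepted step it expands the radii by a ratio of gradient norms. We determine the cost of this expansion for objectives that are bounded below and whose elements have bounded second derivatives.

With bounded model Hessians, the worst-case number of evaluations needed to bring the gradient below $\epsilon$ is $\Theta(\epsilon^{-4})$, against $O(\epsilon^{-2})$ without the expansion. The lower bound holds in three variables, with exact Hessians and exact steps. For model Hessians of norm $O(b_k)$, with $b_k\ge2$ nondecreasing, $\liminf\|g_k\|=0$ is guaranteed if and only if $\sum 1/(\sqrt{k+1}\,b_k)$ diverges. A fixed cap on the radii changes these answers to $\Theta(\epsilon^{-2}\log(1/\epsilon))$ and $\sum1/(b_k\log b_k)$. In particular, the original first order convergence theorem, which assumes only Powell's growth condition, is false. Finally, with constant update factors, exact Hessians and exact steps, a nondegenerate saddle can be an isolated limit point.

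**Key words.** trust region algorithm, partial separability, structured problem, evaluation complexity, lower bound, unbounded model Hessians, global convergence

## 1. Introduction.

Many large problems have a **partially separable** objective

$$f(x)=\sum_{i=1}^p f_i(x),\qquad x\in\mathbb R^n,$$

in which each **element function** $f_i$ involves only some of the variables. The structured trust region algorithms of Conn, Gould, Sartenaer and Toint [3] give each element its own radius, so that one poorly modeled element need not restrict the whole step. The idea has recently been used in derivative-free software [7].

The resulting region can be very elongated, and the theory in [3] places conditions on the step. Shahabuddin [11] replaces them by a *gradient expansion*. After an accepted step, each radius is raised to at least the radius of a reference element times a ratio of gradient norms. Theorem 3.4 of [11] states that the gradients $g_k$ then tend to zero under a form of Powell's condition $\sum1/b_k=\infty$ [9], where $b_k$ bounds the model Hessians.

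We show that the expansion has a price, and we find that price exactly. Both entries in each of the last two rows below are sharp, for every admissible choice of the radius update parameters. The cap is our addition, since it is the obvious safeguard.

| Radius update | Evaluations, bounded model Hessians | Series whose divergence ensures $\liminf\Vert g_k\Vert=0$ |
|---|---|---|
| No expansion, or one element | $O(\epsilon^{-2})$ | $\sum 1/b_k$ |
| Expansion with a fixed cap | $\Theta(\epsilon^{-2}\log(1/\epsilon))$ | $\sum 1/(b_k\log b_k)$ |
| Expansion as in [11] | $\Theta(\epsilon^{-4})$ | $\sum 1/(\sqrt{k+1}\,b_k)$ |

The cause is that the reference radius may never be tested. If the reference element takes good interior steps, its radius doubles whenever the gradient norm doubles, and does not shrink when the norm falls back. The expansion copies this growing radius to the other elements, which must shed it again through rejected steps. Thus $l$ accepted steps can cost of order $l^2$ evaluations.

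For a single radius, the order $\epsilon^{-2}$ is classical, and slow Newton iterations were constructed in [1]. One element of our complexity example adapts that construction, in which an auxiliary variable advances by unit steps; see also the Newton chain of [5]. Sharp single-radius bounds for growing Hessians are in [4, 6]. Complexity bounds for partially separable regularization methods are in [2].

The closest work is that of Rieussec and Bastin [10]. They obtain the first row of the table for a broad class of single-radius rules with bounded expansion factors. They also give a sequence of radii, with successes at the perfect squares, showing that Powell's counting lemma needs this boundedness, and they ask whether a cap on the radius can replace it. We show that the algorithm of [11] really generates such sequences, and we answer the question about the cap. We know of no earlier complexity analysis of this algorithm.

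We also settle a second order issue from [11]. There, a bounded run with exact Hessians is shown to have some limit point with positive semidefinite Hessian. The stronger properties known for a single radius [8] were obtained only after adding a further expansion based on eigenvalues. We show that they fail without it.

The algorithm is stated in the next section. The following three sections treat first order convergence, complexity, and second order convergence.

## 2. The gradient-dependent algorithm.

Norms are Euclidean unless marked otherwise.

**Assumption 2.1.** *Each $f_i\in C^2(\mathbb R^n)$ depends only on the coordinates in a set $q_i$, and these sets cover $\{1,\dots,n\}$. There are constants $\chi\ge1$ and $\Phi$ such that $\|\nabla^2f\|\le\chi$ and $\|\nabla^2f_i\|\le\chi$ on $\mathbb R^n$, and $f(x_0)-\inf f\le\Phi$.*

Let $g_k=\nabla f(x_k)$, with components $g_k^j$. The elemental and overall models are

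$$m_{i,k}(s)=\nabla f_i(x_k)^Ts+\tfrac12s^TB_{i,k}s,\qquad m_k=\sum_i m_{i,k},\qquad B_k=\sum_iB_{i,k}.$$

**Assumption 2.2.** *Each $B_{i,k}$ is symmetric, is supported on $q_i\times q_i$, and is unchanged after a rejected step. There is a nondecreasing sequence $b_k\ge2$ with $\|B_k\|\le b_k$ and $\|B_{i,k}\|\le b_k$.*

**The subproblem.** Given elemental radii $\Delta_{i,k}$, put $\Delta_k^j=\min\{\Delta_{i,k}:j\in q_i\}$. The step $s_k$ is a feasible point of

$$(SP)\qquad \min\ m_k(s)\quad\text{subject to}\quad |s_j|\le\Delta_k^j,\quad j=1,\dots,n.$$

Write $\delta f_{i,k}=f_i(x_k)-f_i(x_k+s_k)$ and $\delta m_{i,k}=-m_{i,k}(s_k)$. Let $\delta f_k$ and $\delta m_k$ be their sums over $i$, and let $r_k=\delta f_k/\delta m_k$. For a fixed $\kappa\in(0,\frac12]$ we require

$$\delta m_k\ge\kappa\max_j\ |g_k^j|\min\big(|g_k^j|/b_k,\ \Delta_k^j\big).\tag{2.1}$$

Either sufficient decrease condition of [11] implies (2.1), up to the value of $\kappa$. We call a global solution of $(SP)$ an *exact step*. Exact steps satisfy (2.1), even with $b_k$ replaced by the modulus of the $j$th diagonal entry of $B_k$, as one sees by minimizing along the $j$th axis [11, Lemma 2.15].

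**Separation criterion.** Fix $0<\mu_1\le\mu_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3\le\gamma_4$. Let $\tau_k$ be the number of indices $\nu\in\{1,2\}$ with $r_k\ge\mu_\nu$. Let $\tau^1_{i,k}$ be the number with

$$\delta f_{i,k}\ge\delta m_{i,k}-\frac{1-\mu_\nu}{p}\,\delta m_k.\tag{2.2}$$

According as $\tau_{i,k}=\tau_k+\tau_{i,k}^1$ equals $0,1,2,3$ or $4$, a factor $\phi_{i,k}$ is chosen in

$$[\gamma_1,\gamma_2],\qquad[\gamma_2,1],\qquad\{1\},\qquad[1,\gamma_3],\qquad[1,\gamma_4].$$

An *implementation* consists of the constants $\mu_\nu,\gamma_\nu$ and any rule for choosing these factors.

**The gradient expansion.** Let $G_k=\|g_k\|_\infty$ and $G_{i,k}=\max_{j\in q_i}|g_k^j|$. Among the elements with $G_{i,k}=G_k$, let $i^*$ be one of smallest radius. For a cap $D\in[1,\infty]$, the update is

$$\Delta_{i,k+1}=\min\Big\{D,\ \max\Big(\phi_{i,k}\Delta_{i,k},\ \frac{G_{i,k+1}}{G_k}\Delta_{i^*,k}\Big)\Big\}.\tag{2.3}$$

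2.3. **The algorithm.** *Start from $x_0$ with all radii equal to $\Delta_0\in(0,D]$. While $g_k\neq0$:*

1. *Find a feasible step satisfying (2.1). Compute $r_k$ and the factors $\phi_{i,k}$.*
2. *If $r_k<\mu_1$, the iteration is unsuccessful. Set $x_{k+1}=x_k$ and $\Delta_{i,k+1}=\phi_{i,k}\Delta_{i,k}$.*
3. *Otherwise it is successful. Set $x_{k+1}=x_k+s_k$ and apply (2.3).*

For $D=\infty$ this is Algorithm 2.17 of [11], which also asks that $\Delta_0\ge\|g_0\|$. All our examples use $\Delta_0=1\ge\|g_0\|$. Each iteration costs one evaluation of $f$.

We use three properties of the update.

* **(R1)** If $\tau^1_{i,k}=2$, in particular if $\delta f_{i,k}\ge\delta m_{i,k}$, then the $i$th radius does not decrease.
* **(R2)** In an unsuccessful iteration no radius increases, and some element has $\tau_{i,k}=0$. Otherwise, summing (2.2) with $\nu=1$ would give $r_k\ge\mu_1$.
* **(R3)** No radius is multiplied by less than $\gamma_1$.

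The first lemma follows the usual argument for bounding radii from below [3, 11].

LEMMA 2.4. *Let Assumptions 2.1 and 2.2 hold, let $0<\epsilon\le1$, and suppose that $G_k\ge\epsilon$ for all $k<K$. Put $c=\min\{1,\Delta_0,(1-\mu_2)\kappa\gamma_1^2/(np\chi)\}$. Then, for all $i$ and all $k<K$,*

$$\min(\Delta_{i,k},\Delta_{i,k+1})\ge c\epsilon/b_k,\qquad \delta m_k\ge\kappa c\epsilon G_k/b_k.$$

*Proof.* Suppose that all radii at iteration $k$ are at least $c\epsilon/b_k$, as they are for $k=0$. Then (2.1) gives the bound on $\delta m_k$. If $\Delta_{i,k}\ge c\epsilon/(\gamma_1b_k)$, then (R3) gives the bound on $\Delta_{i,k+1}$. Otherwise, by Taylor's theorem,

$$|\delta f_{i,k}-\delta m_{i,k}|\le\tfrac12(\chi+b_k)n\Delta_{i,k}^2\le\frac{n\chi c^2\epsilon^2}{\gamma_1^2b_k}\le\frac{1-\mu_2}{p}\delta m_k,$$

and (R1) applies. Since $b_{k+1}\ge b_k$, the induction continues. □

LEMMA 2.5. *In the setting of Lemma 2.4, with $K\ge1$, let $\mathcal S$ be the set of successful $k<K$, and put $H=\sum_{k\in\mathcal S}(1+\log(G_k/\epsilon))$. Then*

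$$\sum_{k\in\mathcal S}\frac{G_k}{b_k}\le\frac{\Phi}{\mu_1\kappa c\,\epsilon},\tag{2.4}$$

$$K\le C(|\mathcal S|+1)\big[\log(b_{K-1}/\epsilon)+\min(\log D,H)\big].\tag{2.5}$$

*The constant $C$ depends only on $n,p,\chi,\Phi,\Delta_0,\kappa$ and the $\mu_\nu,\gamma_\nu$.*

*Proof.* Summing $\delta f_k\ge\mu_1\delta m_k$ over $\mathcal S$ gives (2.4).

Let $\Lambda$ be the largest radius in iterations $0,\dots,K-1$. A successful iteration $k<K-1$ multiplies the largest radius by at most

$$\max(\gamma_4,\ G_{k+1}/G_k)\le\gamma_4G_{k+1}/\epsilon.$$

Here $G_{k+1}$ is the gradient norm at the next member of $\mathcal S$, unless $k$ is the last member. For that member we use the bound $\|\nabla f(x)\|^2\le2\chi\Phi$, valid whenever $f(x)\le f(x_0)$. Hence

$$\log\Lambda\le C\big(1+\log(1/\epsilon)+H\big).$$

Also $\Lambda\le D$.

During a run of unsuccessful iterations, the product of the radii starts at most at $\Lambda^p$ and ends at least at $(c\epsilon/b_{K-1})^p$. By (R2), the run has length at most

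$$\frac{p\log\big(\Lambda b_{K-1}/(c\epsilon)\big)}{\log(1/\gamma_2)}.$$

There are at most $|\mathcal S|+1$ runs. Since $\log(b_{K-1}/\epsilon)\ge\log2$ absorbs additive constants, (2.5) follows. □

**Notation for the examples.** *Stage $l$* consists of the iterations preceded by exactly $l$ successful ones. It begins at iteration $k_l$. We put $\alpha=1/\log(1/\gamma_1)$. By (R3), reducing a radius from $\Delta$ to $\Delta'$ takes at least $\alpha\log(\Delta/\Delta')$ iterations.

We also fix a $C^\infty$ function $\theta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$.

## 3. First order convergence.

The conditions that replace Powell's are

$$\sum_{k=0}^\infty\frac1{\sqrt{k+1}\;b_k}=\infty\tag{3.1}$$

and, for capped radii,

$$\sum_{k=0}^\infty\frac1{b_k\log b_k}=\infty.\tag{3.2}$$

Neither changes when $b_k$ is multiplied by a constant greater than one. We first prove sufficiency, by a counting argument in the spirit of [9].

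THEOREM 3.1. *Let Assumptions 2.1 and 2.2 hold. Suppose that (3.1) holds, or that $D<\infty$ and (3.2) holds. Then the algorithm stops at a critical point, or $\liminf\|g_k\|=0$.*

*Proof.* Otherwise there is $\epsilon\in(0,1]$ with $G_k\ge\epsilon$ for all $k$. For integers $t\ge1$, let $K_t\le\infty$ be the number of iterations with $b_k<2^{t+1}$. These form an initial segment. Let $S_t$ be the number of them that are successful. By (2.4),

$$\sum_t2^{-t}S_t\le4\sum_{k\text{ successful}}1/b_k<\infty.$$

Since $G_k$ is bounded, $H$ is at most a constant times $|\mathcal S|$. We apply (2.5) to every finite $K\le K_t$. With constants independent of $t$, this gives $K_t\le C(S_t+t)^2$, and also $K_t\le C(S_t+1)t$ if $D<\infty$.

Grouping the indices by $2^t\le b_k<2^{t+1}$, we obtain

$$\sum_k\frac1{\sqrt{k+1}\,b_k}\le\sum_t\frac{2\sqrt{K_t}}{2^t}<\infty.$$

If $D<\infty$, we also obtain

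$$\sum_k\frac1{b_k\log b_k}\le\sum_t\frac{K_t}{2^t\,t\log2}<\infty.$$

In either case the hypothesis is contradicted. □

Both conditions are necessary, and two fixed objectives suffice to show it:

$$f^{Q}(u,y)=\tfrac12u^2+\tfrac12y^2,\qquad f^{T}(u,w,z,y)=\big(\tfrac12u^2+\sin w\,\cos\tfrac{\pi z}3\big)+\tfrac12y^2.$$

In each, element 2 is $\frac12y^2$ and element 1 is the rest. Both satisfy Assumption 2.1.

THEOREM 3.2. *Fix any implementation and any nondecreasing sequence $b_k\ge2$. In each case below there are a starting point and model Hessians of norm $O(b_k)$, constant within stages, for which the algorithm with exact steps behaves as stated.*

*(a) If (3.2) fails, then for any $D$ the iterates on $f^Q$ converge to a noncritical point.*

*(b) If (3.1) fails and $D=\infty$, then the iterates on $f^T$ are bounded and $\|g_k\|\ge\frac12$ for all $k$.*

*(c) If (3.1) fails, $D=\infty$, and $\phi_{i,k}\ge\gamma>1$ whenever $\tau_{i,k}\ge3$, then the iterates on $f^Q$ converge to a noncritical point.*

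*Proof.* Put $R=4/\mu_1$. We will choose numbers $h_l>0$ with

$$R\sum_lh_l\le1/40.\tag{3.3}$$

Start at $u=\frac14$, $y=\frac18$, and for $f^T$ also at $w=0$, $z=1$. We show inductively that $u\in[\frac15,\frac14]$ and $y\in[\frac1{10},\frac18]$ at all iterates. The two elements have disjoint variables, so $(SP)$ splits into two problems.

*Element 1.* For $f^Q$, use the model Hessian $u/h_l$ in stage $l$. The model is minimized by the step $-h_l$.

For $f^T$, the iterates will have $w=0$ and $z\in\{0,1\}$. The elemental gradient is then $g=(u,\cos\frac{\pi z}3,0)^T$. Put $d=(-h_l,0,1-2z)^T$ and use the model Hessian

$$B=\frac{gg^T}{uh_l}+I-\frac{dd^T}{\|d\|^2}.$$

Since $g^Td=-uh_l\ne0$, this matrix is positive definite and $Bd=-g$. Thus $d$ minimizes the model. It keeps $w=0$ and switches $z$ between $1$ and $0$.

For both objectives the model Hessian is $O(1/h_l)$, and

$$\delta m_{1,k}=\tfrac12uh_l\ \le\ uh_l-\tfrac12h_l^2=\delta f_{1,k}\ \le\ h_l.$$

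By (R1), the first radius stays at least $1$, so these steps are feasible. By (R2), it has a constant value $A_l$ in stage $l$. Put $A_{-1}=1$.

*Element 2.* Use the model Hessian $-1/h_l$ in stage $l$, and write $\Delta=\Delta_{2,k}$. As $y>0$, the exact step is $-\Delta$. It has $\delta m_{2,k}\ge\Delta^2/(2h_l)$ and $\delta f_{2,k}\le\Delta$. Success therefore requires

$$\mu_1\Delta^2/(2h_l)\le h_l+\Delta,$$

which implies $\Delta\le Rh_l$. With (3.3), this proves the stated ranges for $u$ and $y$, and shows that both coordinates converge.

Every stage ends. Otherwise (R2) would force $\Delta\to0$, and $r_k$ would tend to $\delta f_{1,k}/\delta m_{1,k}\ge1$. Thus the iterates on $f^Q$ converge to a noncritical point. On $f^T$ they are bounded, and $G_k$ alternates between $\frac12$ and $1$ from stage to stage.

*Length of the stages.* It remains to choose $h_l$ so that $1/h_l=O(b_{k_l})$. We always have $i^*=1$, $G_k\le1$ and $G_{2,k}\ge\frac1{10}$. By (2.3), stage $l$ begins with $\Delta\ge A_{l-1}/10$. Hence

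$$k_{l+1}-k_l\ge1+\alpha\log\frac{A_{l-1}}{10Rh_l}.\tag{3.4}$$

For (a), define $j_0=0$ and $j_{l+1}=j_l+\lceil\alpha\log b_{j_l}\rceil$. We claim that $\sum_l1/b_{j_l}<\infty$. The terms with $b_{j_{l+1}}\ge2b_{j_l}$ are dominated by a geometric series. For every other $l$,

$$\sum_{j_l\le k<j_{l+1}}\frac1{b_k\log b_k}\ge\frac{\alpha\log b_{j_l}}{2b_{j_l}\log(2b_{j_l})}\ge\frac{\alpha}{4b_{j_l}}.$$

The claim follows because (3.2) fails. Take $h_l=\eta/b_{j_l}$, with $\eta>0$ so small that (3.3) holds and $10R\eta\le1$. Then (3.4) gives $k_l\ge j_l$, so $1/h_l\le b_{k_l}/\eta$.

For (b), the expansion at least doubles the first radius each time $G_k$ rises from $\frac12$ to $1$. Thus $A_l\ge2^{l/2}$. For (c), every successful iteration has $\tau_{1,k}\ge3$, so $A_l\ge\gamma^l$.

In both cases (3.4) and $10Rh_l\le1$ give $k_l\ge\lambda l^2$, where $\lambda>0$ does not depend on the $h_l$. Since (3.1) fails,

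$$\sum_{l\ge1}\frac1{b_{\lfloor\lambda l^2\rfloor}}\le\int_0^\infty\frac{dt}{b_{\lfloor\lambda t^2\rfloor}}=\frac1{\sqrt\lambda}\sum_k\frac{\sqrt{k+1}-\sqrt k}{b_k}<\infty.$$

So $h_l=\eta/b_{\lfloor\lambda l^2\rfloor}$ satisfies (3.3) for small $\eta$, and again $1/h_l\le b_{k_l}/\eta$. □

For growth of order $k^a$, the uncapped algorithm therefore has this convergence guarantee exactly when $a\le\frac12$. Powell's condition allows $a\le1$.

COROLLARY 3.3. *For every implementation, Theorem 3.4 of [11] fails on $f^Q$.*

*Proof.* That theorem uses a quantity $\beta_k$, equal to one plus the largest modulus of the Rayleigh quotients of the overall and elemental models along the steps so far. It assumes $\sum1/\beta_k=\infty$ and (2.1) with $\beta_k$ in place of $b_k$. It concludes that $g_k\to0$ if infinitely many iterations are successful.

Apply Theorem 3.2(a) with $b_k=(k+3)\log(k+3)$. Then $\beta_k=O(b_k)$, so $\sum1/\beta_k=\infty$. In stage $l$, both diagonal entries of $B_k$ have modulus between $1/(5h_l)$ and $1/h_l$. One coordinate carries at least half of $\|s_k\|^2$, so $\beta_k\ge1/(10h_l)$. Exact steps therefore satisfy the required decrease condition with $\kappa=1/20$. There are infinitely many successful iterations, but $g_k\not\to0$. □

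The proof in [11] sums $1/\beta_k$ over a subsequence of successful iterations, whereas the assumption concerns all iterations.

**A single capped radius.** Our argument also answers the question in [10, Section 3.3]. The capped case of Theorem 3.1 uses only the bounds of Lemma 2.4, the acceptance test, contraction after rejected steps, and the cap. Thus (3.2) suffices for any single-radius rule with these properties.

Conversely, delete element 1 from $f^Q$ and reset the radius to $1$ after each success. Lemma 2.4 still holds. So does the proof of Theorem 3.2(a), where now $r_k\to1$ as $\Delta\to0$. For this class of rules, Powell's condition is insufficient and (3.2) is the exact replacement.

## 4. Evaluation complexity.

Let $N_\epsilon$ be the first $k$ with $G_k<\epsilon$. For $0<\epsilon\le\frac12$, define

$$\Psi(\epsilon,D)=\epsilon^{-2}\min\{\epsilon^{-2},\ \log(D/\epsilon)\}.$$

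Up to a factor of two, this equals $\epsilon^{-2}[\log(1/\epsilon)+\min(\log D,\epsilon^{-2})]$.

THEOREM 4.1. *If Assumptions 2.1 and 2.2 hold with $b_k$ constant, then $N_\epsilon\le C\,\Psi(\epsilon,D)$. Here $C$ depends only on $b_0$ and the quantities listed in Lemma 2.5.*

*Proof.* Take any finite $K\le N_\epsilon$. By (2.4),

$$|\mathcal S|\le H\le\sum_{k\in\mathcal S}G_k/\epsilon=O(\epsilon^{-2}).$$

Now apply (2.5). □

The bound is attained even by Newton models on a problem with two independent blocks.

THEOREM 4.2. *There are positive constants $\chi,\Phi,L,c_0,\epsilon_0$, depending only on $\mu_1$ and $\gamma_1$, with the following property. For each $\epsilon\le\epsilon_0$ there is a $C^\infty$ function*

$$f(u,z,y)=f_1(u,z)+f_2(y)$$

*that satisfies Assumption 2.1 with $x_0=0$ and has $L$-Lipschitz elemental Hessians. On this function, with exact Hessians and exact steps,*

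$$N_\epsilon\ge c_0\,\Psi(\epsilon,D)$$

*for every implementation with these $\mu_1,\gamma_1$ and every $D\in[1,\infty]$.*

*Proof.* Put

$$M=3+1/\gamma_1,\quad P=1+M/\mu_1,\quad\epsilon_0=P^{-12},\quad N=\lfloor\epsilon^{-2}\rfloor,\quad t=\epsilon^{2/3}.$$

*The function.* Fix a smooth nondecreasing $\psi$ with $\psi(z)=z$ for $z\le1$ and $\psi(z)=2$ for $z\ge3$. Define

$$E(z)=\sum_{l\in2\mathbb Z}\theta(z-l),$$

$$W(z)=-M\big(N+\psi(z-N)\big)+\sum_{l\in\mathbb Z}\theta(z-l)\big[(M-1)(z-l)+\tfrac12(z-l)^2\big].$$

Then $W\ge-M(N+3)$. Near each integer $l\le N$,

$$W(z)=-Ml-(z-l)+\tfrac12(z-l)^2.$$

Fix also a smooth $P$-periodic function $V$ with $|V|\le\frac12$ such that

$$V(v)=-v\ \text{ near }0,\qquad V(v)=\frac{(P-v)^2}{2P^2}\ \text{ on }[\tfrac12,P-\tfrac12].$$

It is obtained by using $\theta$ to blend $-v$ with the periodic extension of the quadratic. The elements are

$$f_1(u,z)=\tfrac12u^2+\theta(u)E(z)\big(\tfrac12u^2-2\epsilon u\big)+\epsilon^2W(z),\qquad f_2(y)=\epsilon^2V(y/t).$$

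Since $t^3=\epsilon^2$, their second and third derivatives are bounded independently of $\epsilon$. Also $f(0)=0$ and $f\ge-4M-3$. This gives $\chi$, $L$ and $\Phi$.

We now follow stages $l=0,\dots,N-1$ by induction. The subproblem again splits.

*Element 1.* In stage $l$ we have $z=l$, with $u=0$ if $l$ is even and $u=\epsilon$ if $l$ is odd. Direct computation gives:

| $l$ | gradient | Hessian | Newton step | $\delta m_{1,k}$ | $\delta f_{1,k}$ |
|---|---|---|---|---|---|
| even | $(-2\epsilon,-\epsilon^2)$ | $\mathrm{diag}(2,\epsilon^2)$ | $(\epsilon,1)$ | $\frac32\epsilon^2$ | $(M-\frac12)\epsilon^2$ |
| odd | $(\epsilon,-\epsilon^2)$ | $\mathrm{diag}(1,\epsilon^2)$ | $(-\epsilon,1)$ | $\epsilon^2$ | $(M+\frac12)\epsilon^2$ |

By (R1), the first radius never falls below $1$, so these are the exact steps. Let $A_l$ be its value in stage $l$.

We will see that $|f_2'|\le\epsilon^{4/3}$ at the iterates. Thus $i^*=1$, with $G_k=2\epsilon$ in even stages and $G_k=\epsilon$ in odd stages. In particular the tolerance is not met. At the end of each odd stage, (2.3) at least doubles the first radius, up to the cap. Hence

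$$A_{2j+1}\ge\min(D,2^j).\tag{4.1}$$

*Element 2, even stages.* Put $v=\Delta_{2,k}/t$. Suppose that the stage begins with $y\in tP\mathbb Z$ and $v\ge1$, as stage $0$ does. The elemental model is linear, with slope $-\epsilon^{4/3}$. Its exact step is $tv$, and

$$\delta m_k=(\tfrac32+v)\epsilon^2,\qquad\delta f_k=\big(M-\tfrac12-V(v)\big)\epsilon^2\in[(M-1)\epsilon^2,M\epsilon^2].$$

Success requires $v\le M/\mu_1=P-1$, and is certain if $v\le1/\gamma_1$. Each failure multiplies $v$ by a factor in $[\gamma_1,\gamma_2]$. The stage therefore ends with an accepted value $v\in[1,P-1]$.

*Element 2, odd stages.* Now $y/t\equiv v\pmod P$, with $v$ the value just accepted. So $y$ is in the quadratic part of $f_2$, and $\epsilon^{4/3}/P^2\le|f_2'(y)|\le\epsilon^{4/3}$. By (2.3) and $\epsilon\le P^{-12}$, the stage begins with

$$\Delta_{2,k}\ge\epsilon^{1/3}/(2P^2)\ge Pt.$$

The Newton step $(P-v)t$ is feasible and returns $y$ to $tP\mathbb Z$. It has $\delta f_{2,k}=\delta m_{2,k}=\epsilon^2V(v)$, so the iteration is successful. By (2.3), the next stage begins with

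$$\Delta_{2,k+1}/t\ge\epsilon^{-1/3}A_l\ge1.\tag{4.2}$$

This completes the induction.

*Counting.* By (4.1) and (4.2), stage $2j+2$ must reduce $v$ from at least $\epsilon^{-1/3}\min(D,2^j)$ to less than $P$. Since $P\le\epsilon^{-1/6}$, it contains at least

$$\alpha\big[\tfrac16\log(1/\epsilon)+\min(\log D,\ j\log2)\big]$$

unsuccessful iterations. Summing over $N/4\le j\le(N-3)/2$ proves the theorem. □

All the models in these $N$ stages are convex. The lower bound therefore also holds for Algorithm 4.6 of [11], whose additional expansion acts only when the Hessian has a negative eigenvalue.

The next result identifies the source of the loss as the transfer of a radius from one element to another. Its first two cases are included for comparison and are close to known results [3, 9, 10].

PROPOSITION 4.3. *Let Assumptions 2.1 and 2.2 hold. Suppose that (i) the gradient term in (2.3) is omitted, or (ii) $p=1$, or (iii) that term is replaced by $G_{i,k+1}/b_{k+1}$. If $b_k$ is constant, then $N_\epsilon=O(\epsilon^{-2})$. If $\sum1/b_k=\infty$, then the algorithm stops at a critical point or $\liminf\|g_k\|=0$.*

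*Proof.* Properties (R1)–(R3), Lemma 2.4 and (2.4) remain valid. In each case, a successful iteration $k<K-1$ multiplies *every* radius by at most $\gamma_4G_{k+1}/(c\epsilon)$. For (iii) this follows from $\Delta_{i,k}\ge c\epsilon/b_k$.

We can therefore follow the product of the radii over the whole run. Bounding the factors $G_{k+1}$ as in Lemma 2.5 gives

$$K\le C\big[\log(b_{K-1}/\epsilon)+H\big].$$

For constant $b_k$ this is $O(\epsilon^{-2})$. In the proof of Theorem 3.1 it gives $K_t\le C(S_t+t)$, and hence the contradiction $\sum1/b_k\le\sum_t2^{-t}K_t<\infty$. □

By (ii), running the same algorithm separately on the two blocks of Theorem 4.2 takes only $O(\epsilon^{-2})$ evaluations. With $D=\infty$, variant (iii) still gives $\Delta_k^j\ge|g_k^j|/b_k$ after every accepted step, which is the kind of bound the expansion was designed to provide.

## 5. Second order convergence.

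For the single-radius Newton algorithm with exact steps, every isolated limit point has a positive semidefinite Hessian, and a limit point with nonsingular Hessian is a minimizer [8]. Both statements fail for the gradient-dependent algorithm. We prove this for implementations with *constant factors*, meaning that $\phi_{i,k}$ depends only on $\tau_{i,k}$. These include the usual doubling and halving.

THEOREM 5.1. *Fix an implementation with constant factors and any $D\in[1,\infty]$. There are $C^\infty$ elements $f_1(u,y,z)$ and $f_2(y)$, bounded together with each of their derivatives, and a starting point with the following property. With exact Hessians and exact steps, the iterates are bounded and have exactly two limit points. One of them is a critical point at which $\nabla^2f$ has eigenvalues $1,1,-1$.*

*Proof.* Let $a<1$ and $\gamma\ge1$ be the factors used for $\tau_{i,k}=0$ and $\tau_{i,k}=4$. Choose $\zeta\in(0,\frac12]$ with $\mu_2(1+4\zeta^2)<1$. Then choose an integer $J$ so large that, with $\omega=\gamma^3a^J$,

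$$1-8\omega\ge\mu_2(1+4\zeta^2),\qquad\omega<1/a-1,\qquad(\gamma+1)a^J\le\zeta.$$

For $j,l\ge0$ put

$$\rho_j=a^J\omega^j,\qquad\zeta_l=\zeta\Big(1+\frac1{l+1}\Big),\qquad d_j=\Big(\frac{(\gamma+\omega)\rho_j}{\zeta_{2j+1}}\Big)^{1/2}.$$

Then $d_j\le1$ and $d_{j+1}^2\le2\omega d_j^2$. The successive iterates will be $X_0,Y_0,X_1,X_2,Y_1,X_3,\dots$, where

$$X_{2j}=(0,-(1+\omega)\rho_j,\zeta_{2j}),\qquad Y_j=(d_j,-\omega\rho_j,0),\qquad X_{2j+1}=(0,-(\gamma+\omega)\rho_j,\zeta_{2j+1}).$$

*The function.* Let $f_2(y)=e^{-1/y}$ for $y>0$ and $f_2(y)=0$ otherwise. Its model is zero at all the points above. Put

$$e_j=\min\big\{\tfrac12d_j^2,\ f_2\big((1/a-1-\omega)\rho_j\big)\big\}>0.$$

Define values and target points by

$$v_{2j}=\tfrac12d_j^2+e_j,\quad T_{2j}=(d_j,1,0),\qquad v_{2j+1}=2d_{j+1}^2,\quad T_{2j+1}=X_{2j+2}.$$

For numbers $\nu_l\in(0,2^{-l-2}]$ to be chosen, let

$$\pi_l(x)=v_l+\tfrac12\nu_l\big(\|x-T_l\|^2-\|X_l-T_l\|^2\big),\qquad w_l=\zeta/(l+2)^2,$$

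$$f_1=\theta(u/8)\,\theta(y/8)\Big[\theta(z/\zeta)\big(\tfrac12u^2(1+z^2)+yz\big)+\sum_{l\ge0}\theta\Big(\frac{z-\zeta_l}{w_l}\Big)\pi_l\Big].$$

The terms in the bracket have disjoint supports. The coefficients of $\pi_l$ decay geometrically, while $1/w_l$ grows polynomially. Hence the series defining $f_1$ converges uniformly with all its derivatives, and $f_1$ is smooth with compact support. Near $X_l$ it equals $\pi_l$, and $f_1(X_l)=v_l$ whatever $\nu_l$ is.

We choose the $\nu_l$ in order, each small enough for two purposes.

First, every model decrease at $X_l$, which is at most $\frac12\nu_l\|X_l-T_l\|^2$, must be at most $e_j$ if $l=2j$, and at most $d_{j+1}^2$ if $l=2j+1$.

Second, for $l\ge1$, the gradient term in (2.3) must not exceed $\Delta_{2,k}$ for element 2 on arrival at $X_l$. This is possible because $G_{2,k+1}\le2\nu_l$, while $\Delta_{2,k}$, $\Delta_{i^*,k}$ and $G_k>0$ are determined by $\nu_0,\dots,\nu_{l-1}$.

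On arrival at $Y_j$ that gradient term is zero, since $\partial f/\partial y=0$ there. Thus the second radius changes only through the factors $\phi_{2,k}$.

*One cycle.* Suppose that a stage begins at $X_{2j}$, with first radius at least $1$ and second radius $a^{-J}\rho_j=\omega^j$. This holds for $j=0$.

At $X_{2j}$ the exact step is the projection of $T_{2j}-X_{2j}$ onto the box. The trial point is

$$\big(d_j,\ \Delta_{2,k}-(1+\omega)\rho_j,\ 0\big).$$

There $f_1=\frac12d_j^2$, so $\delta f_{1,k}=e_j\ge\delta m_{1,k}$, and the first radius does not decrease. If $\Delta_{2,k}\ge\rho_j/a$, then $f_2\ge e_j$ at the trial point. The step is rejected, and by (R2) the second radius is multiplied by $a$.

After $J$ rejections that radius is $\rho_j$ and the trial point is $Y_j$. Now $r_k\ge1$ and $\tau_{2,k}=4$. The algorithm moves to $Y_j$ with second radius $\gamma\rho_j$.

At $Y_j$ the model is

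$$d_js_u+\tfrac12s_u^2+(s_y-\omega\rho_j)s_z+\tfrac12d_j^2s_z^2.$$

Minimizing freely over $s_u$ and $s_z$ leaves

$$-\tfrac12d_j^2-\frac{(s_y-\omega\rho_j)^2}{2d_j^2}.$$

On $|s_y|\le\gamma\rho_j$ this is least only at $s_y=-\gamma\rho_j$. The resulting step $(-d_j,-\gamma\rho_j,\zeta_{2j+1})$ is feasible, and so is the unique exact step. It leads to $X_{2j+1}$, with

$$r_k=\frac{d_j^2-4d_{j+1}^2}{d_j^2(1+\zeta_{2j+1}^2)}\ge\frac{1-8\omega}{1+4\zeta^2}\ge\mu_2.$$

Thus no radius decreases, and the second becomes $\gamma^2\rho_j$.

At $X_{2j+1}$ the Newton step leads to $X_{2j+2}$. It is feasible, since its $y$ component is $(\gamma-\omega^2)\rho_j$ and its other components have modulus at most $1$. It has $\delta f_k\ge d_{j+1}^2\ge\delta m_k$. Again no radius decreases, and the second becomes $\gamma^3\rho_j=\omega^{j+1}$. That radius never exceeds $1$, so the cap does not affect it. This completes the cycle.

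The limit points are $\lim X_l=(0,0,\zeta)$ and $\lim Y_j=0$. At the origin the second order Taylor polynomial of $f$ is $\frac12u^2+yz$, which has the stated eigenvalues. □

Exact steps satisfy the step conditions of Theorem 4.5 in [11]. Its conclusion, that some limit point is second order critical, therefore cannot be extended to all isolated limit points or to all nondegenerate ones, however accurately $(SP)$ is solved.

REFERENCES

[1] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833–2852.

[2] X. Chen, Ph. L. Toint, and H. Wang, *Partially separable convexly-constrained optimization with non-Lipschitzian singularities and its complexity*, arXiv:1704.06919, 2017.

[3] A. R. Conn, N. Gould, A. Sartenaer, and Ph. L. Toint, *Convergence properties of minimization algorithms for convex constraints using a structured trust region*, SIAM J. Optim., 6 (1996), pp. 1059–1086.

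[4] Y. Diouane, M. L. Habiboullah, and D. Orban, *Complexity of trust-region methods in the presence of unbounded Hessian approximations*, arXiv:2408.06243, 2024.

[5] Y. Jiang, N. Marumo, B. Jiang, and A. Takeda, *The price of adaptivity for trust region methods in nonconvex optimization*, arXiv:2612.08428, 2026.

[6] G. Leconte and D. Orban, *Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization*, arXiv:2312.15151.

[7] Y. Liu and Y. Li, *A model-based derivative-free optimization algorithm for partially separable problems*, arXiv:2506.21948, 2025.

[8] J. J. Moré, *Recent developments in algorithms and software for trust region methods*, in Mathematical Programming: The State of the Art, A. Bachem, M. Grötschel, and B. Korte, eds., Springer-Verlag, 1983, pp. 258–287.

[9] M. J. D. Powell, *On the global convergence of trust region algorithms for unconstrained minimization*, Math. Programming, 29 (1984), pp. 297–303.

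[10] J. Rieussec and F. Bastin, *Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity*, arXiv:2606.30202, 2026.

[11] J. Shahabuddin, *A gradient-dependent trust region algorithm for the minimization of unconstrained nonlinear partially separable functions*, IBM Research Report RI02002, IBM India Research Lab, New Delhi.
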